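# Hadamard differentiable Lipschitz functions that are nowhere weakened differentiable

Claude

*Autonomous unpublished manuscript*

### Abstract

Ginchev asked whether a function that is Lipschitz near a point and Hadamard differentiable there must have a singleton weakened subdifferential at that point. We show that this can fail at all points at once. Let $X$ be a nonseparable Banach space that contains $\ell^1$ and has a projectional skeleton (every weakly compactly generated space has one). We construct an everywhere Hadamard differentiable Lipschitz function on $X$ whose weakened subdifferential is norm nonseparable at every point. It follows that, on a Banach lattice with a projectional skeleton, every everywhere Hadamard differentiable Lipschitz function is weakened differentiable somewhere if and only if the lattice is separable or Asplund. In particular, this property holds in $\ell^1$ and in $\ell^2(\omega_1)$, but fails in their product.

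**Key words:** weakened subdifferential, Hadamard differentiability, regular points, nonseparable Banach spaces.

**2020 Mathematics Subject Classification:** 49J52, 46G05, 46B26.

## 1 Introduction

Throughout, $X$ is a real Banach space with dual $X^*$ and open unit ball $B$. For a Lipschitz function $f:X\to\mathbb R$, the weakened derivative and the weakened subdifferential of Ginchev [4] are

$$f^w(x,v)=\lim_{k\to\infty}\limsup_{t\downarrow0}\sup_{y\in x+ktB}\frac{f(y+tv)-f(y)}t,$$

$$\partial^wf(x)=\{\zeta\in X^*\mid \zeta(v)\le f^w(x,v)\ \text{for all }v\in X\}.$$

The set $\partial^wf(x)$ is nonempty and has support function $f^w(x,\cdot)$ [4, Propositions 1 and 3]. When it is a singleton, $f$ is called *weakened differentiable* at $x$. We write $W(f)$ for the set of such points.

Ginchev proves that, for Lipschitz functions, weakened differentiability implies Hadamard differentiability [4, Theorem 3], and he asks whether the converse holds. We study this question in the class $\mathcal H(X)$ of real Lipschitz functions that are Hadamard differentiable at *every* point of $X$.

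If $f\in\mathcal H(X)$, then $f'(x)\in\partial^wf(x)$. Moreover, $x\in W(f)$ exactly when, for every $v$,

$$\lim_{t\downarrow0}\frac{f(x+tu+tv)-f(x+tu)}t=f'(x)v\qquad\text{uniformly in }u\in B.$$

So $W(f)$ consists of the *regular points* of Lindenstrauss and Preiss [9]. The following positive results are known.

**Theorem 1.** *Let $f\in\mathcal H(X)$.*

a) (Ginchev [4, Theorem 5]) *Every point of Fréchet differentiability belongs to $W(f)$. Hence $W(f)=X$ if $X$ is finite-dimensional.*

b) (Lindenstrauss, Preiss [9, Proposition 3.3]) *If $X$ is separable, then $X\setminus W(f)$ is $\sigma$-porous. Hence $W(f)$ is residual.*

c) (Preiss [14]) *If $X$ is Asplund, then $f$ is Fréchet differentiable on a dense set. Hence $W(f)$ is dense.*

Residuality in b) also follows from Giles and Sciffer [3]. Failure at a single point is easy to arrange, and is to be expected from the known difference between porous and directionally porous sets (see [9]).

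**Example 1.** *On every infinite-dimensional $X$ there is $f\in\mathcal H(X)$ with $0\notin W(f)$.*

To see this, take $\xi\in X^*$ and $v\in X$ with $\xi(v)=1$. The Josefson–Nissenzweig theorem [2], applied to $\ker\xi$, gives a weak\* null sequence $(\xi_n)$ in $X^*$ and a bounded sequence $(h_n)$ in $\ker\xi$ with $\xi_n(v)=0$ and $\xi_n(h_n)=1$. Choose $0<\rho<1/4$ with $\rho|\xi_j(h_n)|<1/2$ for all $j,n$. Let $\sigma:\mathbb R\to[0,1]$ be smooth and supported in $[1/2,2]$, with $\sigma(1)=1$. Put

$$P_n(x)=\sigma(\rho^{-n}\xi_n(x))\prod_{j<n}\bigl(1-\sigma(\rho^{-j}\xi_j(x))\bigr),\qquad f(x)=\sum_{n\ge1}\rho^nP_n(x)\,\sigma(\rho^{-n}\xi(x)).$$

The summands are uniformly Lipschitz and have disjoint supports. So $f$ is Lipschitz, and it is smooth off $\ker\xi$ and zero on $\ker\xi$.

Let $\xi(x)=0\ne\xi(w)$. The $n$-th summand can be nonzero at $x+sw$ only if $|s|$ is comparable to $\rho^n$, and then $P_n(x+sw)\le P_n(x)+C\sum_{j\le n}\rho^{n-j}|\xi_j(w)|$, with $C$ independent of $n$. This bound tends to zero, since $\sum_nP_n(x)\le1$. Hence $f'(x)=0$ on $\ker\xi$. On the other hand $f(\rho^nh_n+\rho^nv)-f(\rho^nh_n)=\rho^n$, so $f^w(0,v)\ge1$.

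Our aim is to show that $W(f)$ can be *empty*. Theorem 2 gives such a function $f\in\mathcal H(X)$ on every nonseparable space that has a projectional skeleton and contains $\ell^1$. Corollary 1 then shows that, among Banach lattices with a projectional skeleton, each hypothesis on $X$ in Theorem 1 is necessary for its conclusion about $W(f)$.

The closest earlier constructions known to us are Preiss's Gâteaux differentiable Lipschitz function that is not generically Fréchet differentiable [13], the Gâteaux smooth, nowhere Fréchet differentiable convex functions of Deville, Godefroy, Hare and Zizler [1], and the large $\sigma$-porous sets of Lindenstrauss, Preiss and Tišer [10, Chapter 14]. These concern separable spaces, where Theorem 1 b) excludes our conclusion. Continuous convex functions cannot give it either, as all their points are regular [9, Proposition 3.2].

Our function is a composition of two pieces, built in Sections 2 and 3. We use two standard facts about Lipschitz mappings between Banach spaces. First, Gâteaux and Hadamard differentiability coincide, so the chain rule holds. Second, differentiability at a point follows once the two-sided directional derivatives exist and are linear on a dense subspace of directions.

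## 2 An auxiliary function

In this section we construct a Hadamard differentiable Lipschitz function $F(y,b)$, with $b\in c_0$, that responds to the coordinate $b_n$ at a scale $t_n$ near every point. As in the $\ell^1$ constructions of [10], the variable $y$ allows infinitely many perturbations with a bounded Lipschitz constant. The derivatives in $y$ are modelled on Riesz products. To keep differentiability in the limit we control averages of a kernel by its value at an endpoint, an idea used by Katznelson and Stromberg [7].

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ with $\varphi=1$ on $(-\infty,2]$, $\varphi=0$ on $[4,\infty)$ and $|\varphi'|\le1$.

Let $D=\{-1,1\}^{\mathbb N}$, with its usual probability measure and coordinate functions $r_i$. Let $\Omega=D^{\mathbb N}$, with the product measure. Denote by $E=E_0$ the expectation on $\Omega$ and by $E_n$ the conditional expectation given $\omega_1,\dots,\omega_n$. Put $d_n=E_n-E_{n-1}$. For $y\in C(\Omega)$ and $\omega\in\Omega$ define

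$$R_ny(\omega)=d_ny(\omega_1,\dots,\omega_{n-1},\,\cdot\,)\in C(D).$$

Let $(q_\alpha,s_\alpha)$, $\alpha=1,2,\dots$, enumerate all pairs consisting of a rational-valued function of finitely many coordinates of $D$ and an integer. Put $g_0=0$, $s_0=0$ and, recursively,

$$g_\alpha=q_\alpha+9r_{i(\alpha)},$$

where none of $q_\alpha,g_0,\dots,g_{\alpha-1}$ depends on the coordinate $i(\alpha)$. Integration against $r_{i(\alpha)}$ shows that the $g_\alpha$ have mutual $L^1$-distances at least $9$. Hence the functions

$$\psi_\alpha(z)=\varphi\Bigl(\int_D\sqrt{1+(z-g_\alpha)^2}\Bigr),\qquad z\in C(D),$$

have supports at mutual distances at least $1$. Also $\psi_\alpha(z)=1$ if $\|z-g_\alpha\|_\infty\le1$.

For $n\ge1$ put $\varepsilon_n=16^{-n-1}$, $L_n=2/\varepsilon_n$ and $k_n(s)=\exp(-\operatorname{dist}(s,L_n\mathbb Z))$. The mean value $\eta_n$ of $k_n$ is at most $\varepsilon_n$. The function

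$$\theta_n(s)=\frac14\int_0^s(\eta_n-k_n)$$

is odd and $L_n$-periodic. For $0\le s\le L_n/2$ both $\eta_ns$ and $\int_0^sk_n$ lie in $[0,1]$, so $|\theta_n|\le1/4$. On $C(D)\times\mathbb R$ define

$$\Theta_n(z,s)=\sum_{\alpha\ge0}\psi_\alpha(z)\theta_n(s-s_\alpha),\qquad \Lambda_n(z,s)=\frac14\sum_{\alpha\ge0}\psi_\alpha(z)k_n(s-s_\alpha).$$

Locally each sum has at most one nonzero term. Therefore

$$|\Theta_n|\le\tfrac14,\qquad 0\le\Lambda_n\le\tfrac14,\qquad \Lambda_n-\tfrac14\varepsilon_n\le-\partial_s\Theta_n\le\Lambda_n,\tag{1}$$

$$\Lambda_n(z,s')\le e^{|s-s'|}\Lambda_n(z,s).\tag{2}$$

The function $\Theta_n$ has a bounded Lipschitz Fréchet derivative. Its partial derivative in $z$ is $h\mapsto\int_DA_n(z,s)h$, where

$$A_n(z,s)=\sum_{\alpha\ge0}\theta_n(s-s_\alpha)\,\varphi'\Bigl(\int_D\sqrt{1+(z-g_\alpha)^2}\Bigr)\frac{z-g_\alpha}{\sqrt{1+(z-g_\alpha)^2}}.$$

The mapping $A_n$ is Lipschitz into $C(D)$, and $\|A_n(z,s)\|_\infty\le1/4$.

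Let $V=C(\Omega)\times c_0$, with the maximum norm, and write $x=(y,b)$ for its points. Unit vectors of sequence spaces are denoted by $e_n$. Put $F_0(x)=Ey$ and $t_0=1$. Given $F_{n-1}$ and a number $t_n>0$, define

$$S_n(x)=\frac{F_{n-1}(x)-Ey-b_n}{t_n},\qquad Z_n(x,\omega)=\Bigl(\frac{R_ny(\omega)}{t_n},\,S_n(x)\Bigr),$$

$$\hat y(\omega)=y(\omega)+t_n\Theta_n(Z_n(x,\omega)),\qquad \hat x=(\hat y,b),\qquad F_n(x)=F_{n-1}(\hat x).$$

The hat always refers to the step $n$ under consideration. By (1), $\|\hat x-x\|\le t_n/4$.

**Lemma 1.** *The numbers $t_n\le\varepsilon_n^2t_{n-1}$ can be chosen so that each $F_n$ is Fréchet differentiable, with*

$$F_n'(x)(h,w)=E[\mu_n(x)h]+\langle\nu_n(x),w\rangle,$$

*and the following assertions hold.*

a) *The mappings $\mu_n:V\to C(\Omega)$ and $\nu_n:V\to\ell^1$ are bounded and Lipschitz. The function $\mu_n(x)$ depends only on $\omega_1,\dots,\omega_n$, and $\nu_n(x)$ is supported in $\{1,\dots,n\}$.*

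b) *$E\mu_n(x)=1$, $\ \mu_n(x)\ge8^{-n}$ and $\|\nu_n(x)\|_1\le1+2\sum_{j=1}^n\varepsilon_j\le2$.*

c) *If $n\ge1$ and $\|x-x'\|\le\sqrt{t_n}$, then*

$$\|\mu_{n-1}(x)-\mu_{n-1}(x')\|_\infty+\|\nu_{n-1}(x)-\nu_{n-1}(x')\|_1\le\varepsilon_n.$$

*Proof.* We have $\mu_0=1$ and $\nu_0=0$. Suppose a) and b) hold for $n-1$. By a) we can choose $t_n\le\varepsilon_n^2t_{n-1}$ so that c) holds.

Write $\mu,\nu$ for the values of $\mu_{n-1},\nu_{n-1}$ at $x$, and $\hat\mu,\hat\nu$ for their values at $\hat x$. Put $a(\omega)=A_n(Z_n(x,\omega))(\omega_n)$ and

$$\lambda_n(x)=-E\bigl[\hat\mu\,\partial_s\Theta_n(Z_n(x,\cdot))\bigr],\qquad \kappa_n(x)=E\bigl[\hat\mu\,\Lambda_n(Z_n(x,\cdot))\bigr].$$

Since $\hat\mu$ is a probability density, (1) gives

$$0\le\kappa_n\le\tfrac14,\qquad \kappa_n-\tfrac14\varepsilon_n\le\lambda_n\le\kappa_n.\tag{3}$$

The mapping $x\mapsto\hat y$ is Fréchet differentiable, because $\Theta_n$ has a bounded Lipschitz derivative. Its derivative in the direction $(h,w)$ is

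$$h+E_{n-1}[a\,d_nh]+\partial_s\Theta_n(Z_n(x,\cdot))\,\bigl(E[(\mu-1)h]+\langle\nu-e_n,w\rangle\bigr).$$

The operator $d_n$ is self-adjoint and $\hat\mu$ depends only on $\omega_1,\dots,\omega_{n-1}$. So $E[\hat\mu\,E_{n-1}[a\,d_nh]]=E[\hat\mu\,(d_na)\,h]$, and the chain rule yields

$$\mu_n=\hat\mu\,(1+d_na)-\lambda_n(\mu-1),\qquad \nu_n=\hat\nu-\lambda_n(\nu-e_n).\tag{4}$$

All ingredients of (4) are bounded Lipschitz mappings of $x$, and $a$ depends only on $\omega_1,\dots,\omega_n$. This proves a).

Since $E[\hat\mu\,d_na]=0$, we have $E\mu_n=1$. From $|d_na|\le1/2$, (3) and c) we obtain

$$\mu_n\ge\tfrac12(\mu-\varepsilon_n)-\tfrac14\mu-\tfrac14\varepsilon_n\ge2\cdot8^{-n}-\varepsilon_n\ge8^{-n},$$

$$\|\nu_n\|_1\le\varepsilon_n+(1-\lambda_n)\|\nu\|_1+|\lambda_n|\le\max(\|\nu\|_1,1)+2\varepsilon_n.$$

This proves b). $\square$

By b), each $F_n$ is $3$-Lipschitz, and it is $1$-Lipschitz in $y$. So the $F_n$ converge to a $3$-Lipschitz function $F$, and

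$$|F_n-F_{n-1}|\le\tfrac14t_n,\qquad |F-F_n|\le\tfrac12t_{n+1}.\tag{5}$$

**Proposition 1.** *The function $F$ belongs to $\mathcal H(V)$.*

*Proof.* Let $v=(h,w)$, $\|v\|\le1$, where $h$ depends only on $\omega_1,\dots,\omega_m$ and $w_n=0$ for $n>m$. As $m$ varies, the multiples of such vectors form a dense subspace. It therefore suffices to show that $\lim_nF_n'(x)v$ exists and is the two-sided derivative of $F$ at $x$ in the direction $v$.

Put $p_n(x)=F_n'(x)v-Eh$, so that $|p_n|\le4$. For $n>m$, formula (4) gives $p_n(x)=p_{n-1}(\hat x)-\lambda_n(x)p_{n-1}(x)$. By (3) and Lemma 1 c),

$$|p_n(x)-(1-\kappa_n(x))\,p_{n-1}(x)|\le2\varepsilon_n\qquad(x\in V,\ n>m).\tag{6}$$

Fix $x$. Inequality (6) implies $\kappa_n(x)|p_{n-1}(x)|\le|p_{n-1}(x)|-|p_n(x)|+2\varepsilon_n$. Hence

$$\sum_{n>m}\kappa_n(x)\,|p_{n-1}(x)|<\infty.\tag{7}$$

By (6) and (7), the sequence $p_n(x)$ converges.

Put $Q_j(s)=(F_j(x+sv)-F_j(x))/s-Eh$, and define $Q(s)$ in the same way from $F$. Thus $Q_j(s)$ is the average of $p_j$ over the segment $[x,x+sv]$. For small $s\ne0$ let $n=n(s)>m$ satisfy $\sqrt{t_{n+1}}<|s|\le\sqrt{t_n}$. By (5) and Lemma 1 c),

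$$|Q(s)-Q_n(s)|\le\sqrt{t_{n+1}},\qquad |Q_{n-1}(s)-p_{n-1}(x)|\le\varepsilon_n.$$

It remains to show that $Q_n(s)-Q_{n-1}(s)\to0$ as $s\to0$.

Fix $\rho>0$. If $|s|\ge\rho t_n$, then (5) gives $|Q_n(s)-Q_{n-1}(s)|\le1/(2\rho)$.

Suppose $|s|<\rho t_n$, and let $x'=(y',b')\in[x,x+sv]$. Then $R_ny'=R_ny$. The derivative of $t_nS_n$ along $v$ is $p_{n-1}$, so $|S_n(x')-S_n(x)|\le4\rho$. For large $n$ we also have $\|\widehat{x'}-\hat x\|\le(\rho+1)t_n\le\sqrt{t_n}$. Lemma 1 then gives

$$\mu_{n-1}(\widehat{x'})\le\mu_{n-1}(\hat x)+\varepsilon_n\le2\mu_{n-1}(\hat x).$$

Together with (2), this shows that $\kappa_n(x')\le2e^{4\rho}\kappa_n(x)$. Applying (6) at $x'$ and using Lemma 1 c), we get

$$|p_n(x')-p_{n-1}(x')|\le2e^{4\rho}\kappa_n(x)|p_{n-1}(x)|+3\varepsilon_n.$$

The right side does not depend on $x'$, and it tends to zero by (7).

The two cases give $\limsup_{s\to0}|Q_n(s)-Q_{n-1}(s)|\le1/(2\rho)$, and $\rho$ is arbitrary. $\square$

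Call a point $(y,b)$ *$n$-sensitive* if

$$F(y,b+t_ne_n)-F(y,b)\ge t_n/40.$$

**Proposition 2.** *Let $n\ge1$.*

a) *For every $(y,b)\in V$ there is $h\in C(\Omega)$ with $\|h\|_\infty\le9t_n$ such that $(y+h,b)$ is $n$-sensitive.*

b) *There is an open set $O_n\subset\mathbb R^n$ such that $(0,b)$ is $n$-sensitive whenever $(b_1,\dots,b_n)\in O_n$. Every point of $\mathbb R^n$ can be moved into $O_n$ by changing its last coordinate by at most $2\varepsilon_n$.*

*Proof.* We first show that $x=(y,b)$ is $n$-sensitive if for every $\omega$ there is $\alpha$ with

$$\|R_ny(\omega)/t_n-g_\alpha\|_\infty\le1,\qquad \operatorname{dist}(S_n(x)-s_\alpha,\,L_n\mathbb Z)<1.\tag{8}$$

Along the segment from $(y,b)$ to $(y,b+t_ne_n)$, the function $F_{n-1}$ is constant and $S_n$ changes by at most $1$. So $\kappa_n\ge e^{-2}/4$ on this segment. By (4), the derivative of $F_n$ with respect to $b_n$ is $\lambda_n$, and $\lambda_n\ge(e^{-2}-\varepsilon_n)/4>1/32$ there. By (5), the increment of $F$ is at least $t_n/32-t_{n+1}\ge t_n/40$.

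a) The function $R_ny(\omega)$ depends continuously on $(\omega_1,\dots,\omega_{n-1})$, which ranges over a compact zero-dimensional space. So there is a locally constant index $\alpha=\alpha(\omega_1,\dots,\omega_{n-1})\ge1$ with $\|R_ny(\omega)/t_n-q_\alpha\|_\infty\le1$ and $s_\alpha=\lfloor S_n(x)\rfloor$. Put

$$h(\omega)=9t_n\,r_{i(\alpha)}(\omega_n).$$

Then $E_{n-1}h=0$ and $d_nh=h$. By Lemma 1 a), adding $h$ to $y$ changes neither $F_{n-1}$ nor $S_n$. It adds $9r_{i(\alpha)}$ to $R_ny(\omega)/t_n$. Hence $(y+h,b)$ satisfies (8).

b) The continuous function $S_n(0,b)$ depends only on $b_1,\dots,b_n$, and it is affine in $b_n$ with slope $-1/t_n$. Define $O_n$ by the inequality $\operatorname{dist}(S_n(0,b),L_n\mathbb Z)<1$. On this set (8) holds with $\alpha=0$. The last assertion follows from $L_nt_n\le2\varepsilon_n$. $\square$

## 3 An auxiliary mapping

The direction $e_n$ in Proposition 2 changes with the scale, whereas $f^w(x,v)$ tests one direction at all scales. The next mapping turns a fixed direction into $e_n$ at scale $t_n$. This is where nonseparability enters.

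Let $\Gamma$ be a set of cardinality $\aleph_1$, written as a disjoint union

$$\Gamma=\mathbb N\cup\Gamma_0\cup\Gamma_1\cup\Gamma_2\cup\cdots,$$

where each $\Gamma_n$ has cardinality $\aleph_1$.

**Proposition 3.** *There is a $6$-Lipschitz, everywhere Hadamard differentiable mapping $G=(G_n):c_0(\Gamma)\to c_0$ with the following property. Let $u\in c_0(\Gamma)$. For all but countably many $\beta\in\Gamma_0$ and for every $n\ge1$, there is $i\in\Gamma_n$ such that $u'=u+9t_ne_i$ satisfies*

$$G(u'+t_ne_\beta)=G(u')+t_ne_n,\tag{9}$$

$$G_j(u')=G_j(u)\quad(j<n),\qquad G_n(u')=u_n.\tag{10}$$

*Proof.* Fix $n\ge1$. Let $N$ be the norm on $c_0(\Gamma_n)$ whose dual norm is $\frac12(\|\cdot\|_1+\|\cdot\|_2)$. The latter is strictly convex, so $N$ is Gâteaux differentiable off the origin. Also $\|z\|_\infty\le N(z)\le2\|z\|_\infty$.

Let $(q_\alpha,\beta_\alpha)$, $\alpha<\omega_1$, now enumerate all pairs consisting of a finitely supported rational vector in $c_0(\Gamma_n)$ and an element of $\Gamma_0$. By transfinite recursion put $g_\alpha=q_\alpha+9e_{i(\alpha)}$, where $i(\alpha)\in\Gamma_n$ lies outside the supports of $q_\alpha$ and of the countably many earlier $g_{\alpha'}$. The vectors $g_\alpha$ have mutual distances at least $9$. For $\beta\in\Gamma_0$ define

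$$\chi_{n,\beta}(u)=\sum_{\alpha:\ \beta_\alpha=\beta}\varphi\bigl(N(t_n^{-1}u|_{\Gamma_n}-g_\alpha)\bigr).$$

These functions have three properties.

i) Each $\chi_{n,\beta}$ takes values in $[0,1]$, depends only on $u|_{\Gamma_n}$, and is Gâteaux differentiable and $2/t_n$-Lipschitz.

ii) For fixed $n$, every point has a neighbourhood on which all but at most one of the $\chi_{n,\beta}$ vanish.

iii) For all $u,n,\beta$ there is $i\in\Gamma_n$ with $\chi_{n,\beta}(u+9t_ne_i)=1$.

The first two follow from the separation of the $g_\alpha$. For the third, take $i=i(\alpha)$, where $\beta_\alpha=\beta$ and $\|t_n^{-1}u|_{\Gamma_n}-q_\alpha\|_\infty\le1$.

Define

$$G_n(u)=u_n+t_n\sum_{\beta\in\Gamma_0}\chi_{n,\beta}(u)\prod_{1\le j<n}\bigl(1-\chi_{j,\beta}(u)\bigr)\,\sin\frac{\pi u_\beta}{2t_n}.$$

By i) and ii), $G_n$ is Gâteaux differentiable and $|G_n(u)-u_n|\le t_n$. Its Lipschitz constant is at most $1+2t_n\sum_{j=1}^nt_j^{-1}+\pi/2\le6$. So $G$ is a $6$-Lipschitz mapping into $c_0$.

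To prove differentiability, let $w$ have finite support contained in $\{1,\dots,m\}\cup\Gamma_0\cup\dots\cup\Gamma_m$. The functions $\chi_{j,\beta}$ with $j>m$ are constant on the line $u+\mathbb Rw$. Hence, for $n>m$ and all $s$,

$$\Bigl|\frac d{ds}G_n(u+sw)\Bigr|\le2\|w\|_\infty\sum_{j=1}^m\frac{t_n}{t_j}+2\sum_{\beta\in\Gamma_0}|w_\beta|\,\chi_{n,\beta}(u)\prod_{m<j<n}\bigl(1-\chi_{j,\beta}(u)\bigr).$$

For each $\beta$, the numbers $\chi_{n,\beta}(u)\prod_{m<j<n}(1-\chi_{j,\beta}(u))$, $n>m$, form a telescoping series with sum at most $1$. As $w$ has finite support, the right side tends to zero with $n$. The difference quotients of $G$ along $w$ therefore converge coordinatewise and are dominated by a fixed element of $c_0$. So they converge in norm, to a limit that is linear in $w$. Finitely supported vectors are dense, and hence $G$ is Hadamard differentiable at $u$.

Finally, by ii), all but countably many $\beta\in\Gamma_0$ satisfy

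$$u_\beta=0\qquad\text{and}\qquad\chi_{j,\beta}(u)=0\ \text{ for every }j.$$

Given such a $\beta$ and $n$, choose $i$ by iii). Then $\chi_{n,\beta}(u')=1$ and $\chi_{j,\beta}(u')=0$ for $j\ne n$. The coordinate $\beta$ enters $G$ only through the sines with index $\beta$, which gives (9). The functions $G_j$, $j<n$, do not depend on the coordinates in $\Gamma_n$. In the sum defining $G_n(u')$, the term with index $\beta$ vanishes because $u'_\beta=0$, and the others vanish by ii). This gives (10). $\square$

## 4 Nondifferentiability

Projectional skeletons were introduced by Kubiś [8]. They exist in weakly compactly generated spaces, in all spaces $L^1(\mu)$, and in $C(K)$ for Valdivia compact $K$, in particular for Eberlein compact $K$ (see [5, 8]). We use only two properties of a space with a projectional skeleton:

- Every separable subspace is contained in a complemented separable subspace [8].
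- There is a biorthogonal system $(x_\gamma,x_\gamma^*)$ such that the $x_\gamma$ span a dense subspace (Kalenda [6, Theorem 1.2]).

We also use Pełczyński's theorem [12]: a separable Banach space containing an isomorphic copy of $\ell^1$ admits a bounded linear surjection onto the space of continuous functions on the Cantor set, and hence onto $C(\Omega)$.

We can now prove the main theorem.

**Theorem 2.** *Let $X$ be a nonseparable Banach space with a projectional skeleton.*

a) *If $X$ contains an isomorphic copy of $\ell^1$, there is $f\in\mathcal H(X)$ such that $\partial^wf(x)$ is norm nonseparable for every $x\in X$. In particular $W(f)=\emptyset$.*

b) *Whether or not $X$ contains $\ell^1$, there is $f\in\mathcal H(X)$ such that $\partial^wf(x)$ is norm nonseparable for all $x$ in a residual set. In particular $W(f)$ is meagre.*

*Proof.* In case a), let $P$ be a bounded projection onto a separable subspace $Y$ containing $\ell^1$, and let $J:Y\to C(\Omega)$ be a bounded linear surjection. In case b), put $Y=\{0\}$, $P=0$ and $J=0$.

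Normalize the biorthogonal system so that $\|x_\gamma^*\|=1$. Since the $x_\gamma$ span a dense subspace, the system is uncountable and each family $(x_\gamma^*(x))_\gamma$ vanishes at infinity. Consequently only countably many $x_\gamma^*$ are nonzero on $Y$. We can therefore choose a set $\Gamma$ of $\aleph_1$ indices and a constant $M$ such that, for $\gamma\in\Gamma$, the functional $x_\gamma^*$ vanishes on $Y$ and the vector $z_\gamma=x_\gamma-Px_\gamma$ has norm at most $M$. Partition $\Gamma$ as in Section 3.

The operator $T:X\to c_0(\Gamma)$, $Tx=(x_\gamma^*(x))_{\gamma\in\Gamma}$, satisfies

$$T|_Y=0,\qquad Tz_\gamma=e_\gamma,$$

and we have $Pz_\gamma=0$. Put

$$f(x)=F\bigl(JPx,\ G(Tx)\bigr).$$

Propositions 1 and 3 and the chain rule show that $f\in\mathcal H(X)$.

We claim that $\partial^wf(x)$ is norm nonseparable whenever

$$f^w(x,z_\beta)\ge1/40\qquad\text{for all but countably many }\beta\in\Gamma_0.\tag{11}$$

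Indeed, the Lipschitz bounds for $F$ and $G$ give $f^w(x,\sum a_\beta z_\beta)\le18\max|a_\beta|$ for finite sums. So every $\zeta\in\partial^wf(x)$ satisfies $\sum_\beta|\zeta(z_\beta)|\le18$. If $\partial^wf(x)$ were norm separable, the whole set would annihilate all but countably many $z_\beta$. Its support function would vanish at these vectors, contrary to (11).

a) By the open mapping theorem we may enlarge $M$ so that every $h\in C(\Omega)$ equals $J\bar h$ for some $\bar h\in Y$ with $\|\bar h\|\le M\|h\|_\infty$.

Let $x\in X$ and $u=Tx$, and take $\beta\in\Gamma_0$ outside the countable exceptional set of Proposition 3. For each $n$, choose $u'=u+9t_ne_i$ as in that proposition. By Proposition 2 a), there is $h$ with $\|h\|_\infty\le9t_n$ such that $(JPx+h,G(u'))$ is $n$-sensitive. The point

$$x^{(n)}=x+\bar h+9t_nz_i$$

satisfies $\|x^{(n)}-x\|\le18Mt_n$, $JPx^{(n)}=JPx+h$ and $Tx^{(n)}=u'$. By (9),

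$$f(x^{(n)}+t_nz_\beta)-f(x^{(n)})\ge t_n/40.\tag{12}$$

Since $t_n\to0$, this proves (11) at every $x$.

b) Consider the open sets

$$U_n=\bigl\{x\in X\ \big|\ \bigl(G_1(Tx),\dots,G_{n-1}(Tx),(Tx)_n\bigr)\in O_n\bigr\}.$$

Moving $x$ along $z_n$, where $n\in\mathbb N\subset\Gamma$, changes only the last entry of this vector. So, by Proposition 2 b), every point of $X$ is within $2M\varepsilon_n$ of $U_n$. Hence the points that belong to infinitely many $U_n$ form a residual set.

Let $x$ be such a point, and choose $\beta$ and $u'$ as in a). If $x\in U_n$, then (10) shows that $(0,G(u'))$ is $n$-sensitive. By (9), inequality (12) holds with $x^{(n)}=x+9t_nz_i$. This happens for infinitely many $n$, so (11) holds at $x$. $\square$

Theorems 1 and 2 give the following answers to the pointwise, generic and existence forms of Ginchev's question.

**Corollary 1.** a) *For an arbitrary Banach space $X$, the equality $W(f)=X$ holds for all $f\in\mathcal H(X)$ if and only if $X$ is finite-dimensional.*

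b) *If $X$ has a projectional skeleton, then $W(f)$ is residual for all $f\in\mathcal H(X)$ if and only if $X$ is separable.*

c) *If $X$ is a Banach lattice with a projectional skeleton, then $W(f)\ne\emptyset$ for all $f\in\mathcal H(X)$ if and only if $X$ is separable or Asplund. In that case every such $W(f)$ is dense.*

*Proof.* Sufficiency in each case, and the density in c), follow from Theorem 1. Necessity in a) is Example 1, and in b) it is Theorem 2 b). For c) we use Lotz's theorem that a Banach lattice containing no isomorphic copy of $\ell^1$ has a dual with the Radon–Nikodým property, that is, it is Asplund (see [11, Section 5.4]). So Theorem 2 a) applies whenever the lattice is neither separable nor Asplund. $\square$

**Example 2.** *There is $f\in\mathcal H(X)$ with $W(f)=\emptyset$ on each of the following spaces:*

- *$\ell^1\times\ell^2(\omega_1)$, although there is none on either factor;*
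- *every nonseparable $L^1(\mu)$;*
- *$C(K)$, for every Valdivia compact $K$ that is neither metrizable nor scattered.*

Each of these is a nonseparable, non-Asplund Banach lattice with a projectional skeleton. In the first, one factor is separable and the other is Asplund.

## 5 Final Remarks

The direction that witnesses the failure in Theorem 2 must depend on the point. Let $X$ be any Banach space, $f\in\mathcal H(X)$ and $v\in X$. The function $x\mapsto f'(x)v$ is of the first Baire class, so its points of continuity form a residual set. At each of them the mean value theorem gives $f^w(x,v)=f'(x)v$.

Theorem 2 also limits the calculus of [4]. Ginchev's sum rule is an equality when one of two summands is weakened differentiable [4, Proposition 7]. Hadamard differentiability of both summands on the whole space need not give equality at even one point. For $f$ as in Theorem 2 a), the set $\partial^w(f-f)(x)$ is $\{0\}$, while $\partial^wf(x)+\partial^w(-f)(x)$ is nonseparable for every $x$.

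Corollary 1 c) is not a classification of all Banach spaces. We do not decide whether $W(f)$ can be empty on nonseparable, non-Asplund spaces that contain no copy of $\ell^1$, or that lack one of the two structural properties listed in Section 4.
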